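# Scattering Networks on Finite Groups Can Need Linear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scattering transform of Arias, Barbieri and Hernández on a finite group $G$ uses wavelets that are class functions, and for admissible wavelets its energy decays exponentially with depth. We ask how many layers a linear classifier needs to separate the translates of one signal from those of another, when this is possible at all and the wavelets are chosen optimally. One layer suffices on abelian groups, and $|G|+2$ layers always suffice. We construct $2$-groups on which $c|G|$ layers are necessary, for a very small absolute constant $c>0$. Hence the worst-case depth over groups of order at most $N$ has exact order $N$. The lower bound also holds for networks of any width built from class-function convolutions and pointwise nonlinearities, followed by pooling.

**Keywords:** scattering, equivariance, finite groups, depth, colour refinement.

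## 1 Introduction

Scattering networks [11] represent a signal through a cascade of convolutions and moduli. Arias, Barbieri and Hernández [1] constructed them on an arbitrary finite group $G$. Their wavelets are class functions, which makes the network equivariant under both left and right translations. Under an admissibility condition they prove injectivity and exponential energy decay, and they conclude that a finite depth is enough in practice. They then use the first two layers to classify translation orbits with a support vector machine [1, Section 6.3.2].

In this work we determine how far the truncation can be justified for such a task. The depth that captures a given fraction of the energy is controlled by the low-pass filter alone. We show that the depth needed to separate two orbits can be proportional to the order of the group, whatever the filters are.

### 1.1 Results

Section 2 defines the *separation depth* $D(G)$. It is the least $m$ such that any two translation orbits that are linearly separable by some scattering network on $G$ are separable by one of depth $m$. The wavelets, and their number, may depend on the two orbits. We show that $D(G)\le 1$ for abelian groups and that $D(G)\le |G|+2$ in general. Our main result is that the second bound has the right order.

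**Theorem 1.1 (Linear depth).** *There is an absolute constant $c>0$ such that, for every $N\ge2$,*
$$
cN\le \max_{|G|\le N}D(G)\le N+2 .
$$

Section 3 gives the mechanism of the lower bound. A suitable chain of $\ell$ overlapping cosets yields two signals whose orbits can be separated, but only after about $\ell/2$ layers (Theorem 3.2).

Section 4 contains the main construction: $2$-groups with a chain of length proportional to $|G|$. Most cosets in the chain have bounded size. They are connected through a hierarchy of larger cosets, which are used less and less often.

The constant $c$ is extremely small, so Section 5 adds examples on small groups. A product $G$ of two equal Heisenberg groups over $\mathbb F_2$ has $D(G)\ge\frac12\sqrt{|G|}-2$. On $S_6$, one of the groups used in [1], there are orbits that are not separated at any depth.

### 1.2 Related work

The depth of scattering networks has mostly been studied through energy decay [1, 5, 6, 11]. Häberle and Bölcskei [7] study a different quantity, the separation capacity. Closest to our question, Pacini, Dong, Lepri and Santin [13] prove that the separation power of equivariant networks stops growing beyond some depth. Theorem 1.1 gives the worst-case order of this threshold for class-function filters. We know of no earlier lower bound for it.

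The upper bound adapts the known correspondence between message-passing networks and colour refinement [12, 14]. On graphs with $n$ vertices, refinement can take about $n$ rounds, as shown by Krebs and Verbitsky [10] and Kiefer and McKay [9]. Those constructions design the edges of the graph. Here the edges are dictated by the conjugacy classes, and every filter may have full support, so the delay has to come from the group.

Hiding a parity defect along a chain is an idea of Cai, Fürer and Immerman [3], and Lemma 3.3 is a strategy in the style of Hella's bijective game [8]. Our conjugacy conditions are of the kind studied by Camina [4], and the building blocks of our groups are modelled on semi-extraspecial groups [2].

## 2 G-wavelets and separation of orbits

We write $g\sim g'$ for conjugacy, $L_gf(x)=f(g^{-1}x)$, and
$$
\psi*f(x)=\frac1{|G|}\sum_{y\in G}\psi(xy^{-1})f(y).
$$
As in [1], a kernel $\{\gamma_j:\widehat G\to\mathbb C\}_{j=0}^J$ defines the wavelets $\psi_j=\sum_\pi d_\pi\gamma_j(\pi)\chi^\pi$. Every class function has this form. The kernel is *admissible* if $\sum_j|\gamma_j|^2=1$ and $\beta=\min|\gamma_0|^2>0$. For a path $p=(j_1,\dots,j_l)\in\{1,\dots,J\}^l$ of length $|p|=l\ge0$, put
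$$
U[p]f=|\psi_{j_l}*\cdots|\psi_{j_1}*f|\cdots|,\qquad S[p]f=\psi_0*U[p]f,
$$
with $U[\emptyset]f=f$. These operators commute with left and right translations.

**Definition 2.1.** Two signals $f,f'\in L^2(G)$ are *separated at depth $m$* if, for some admissible kernel, some real linear functional of the features $(S[p]\,\cdot)_{|p|\le m}$ is larger at every $L_gf$ than at every $L_hf'$. We denote by $D(G)$ the least $m$ such that every pair separated at some depth is separated at depth $m$.

**Lemma 2.2.** *The signals $f,f'$ are separated at depth $m$ if and only if there are class functions $\psi_1,\dots,\psi_l$, with $0\le l\le m$, such that $|\psi_l*\cdots|\psi_1*f|\cdots|$ and $|\psi_l*\cdots|\psi_1*f'|\cdots|$ have different means.*

*Proof.* The average of $S[p]L_gf$ over $g$ is a constant function, equal to the mean of $U[p]f$ times the nonzero mean of $\psi_0$. If all the means agree, the two sets of features have the same barycentre and cannot be separated.

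Conversely, multiply $\psi_1,\dots,\psi_l$ by a small positive constant and complete them to an admissible kernel. For $p=(1,\dots,l)$, the mean of $S[p]\,\cdot$ is linear in the features, constant on each orbit, and different on the two orbits. ∎

**Remark 2.3.** If $G$ is abelian, then $D(G)\le1$. Indeed, suppose that $f\neq0$ and that $\sum_x|\psi*f(x)|=\sum_x|\psi*f'(x)|$ for all $\psi$. As a function of $\psi$, the left side fails to be differentiable exactly on the hyperplanes $\{\psi*f(x)=0\}$. Comparing with the right side gives $f'=\alpha L_gf$ for some $g$, and then $|\alpha|=1$. So all means of positive depth agree.

### 2.1 Connection with colour refinement

Regard $(f,f')$ as one function $F$ on two disjoint copies of $G$. For a conjugacy class $C$, let $C[x]$ be the set of $y$ in the same copy as $x$ with $xy^{-1}\in C$.

Put $x\equiv_0x'$ if $F(x)=F(x')$. Put $x\equiv_{m+1}x'$ if, for every $C$, the sets $C[x]$ and $C[x']$ contain equally many points of each $\equiv_m$-class. Taking $C=\{1\}$ shows that $\equiv_{m+1}$ refines $\equiv_m$. We call $\equiv_m$ *balanced* if each of its classes has equally many points in the two copies.

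**Proposition 2.4.** *If $\equiv_m$ is balanced, then $f,f'$ are not separated at depth $m$. If $f,f'\ge0$ and $\equiv_m$ is not balanced, then they are separated at depth $m+1$.*

*Proof.* By induction, $l$ layers applied to $F$ give a function constant on $\equiv_l$-classes. This proves the first claim.

For the second, suppose that $f,f'\ge0$ are not separated at depth $m+1$. They have the same mean, which we may assume is positive. Put $F_{-1}=F$. For $0\le l\le m$ we obtain $F_l$ from $F_{l-1}$ by one layer, in such a way that $F_l$ is constant on $\equiv_l$-classes and its values, one for each class, are linearly independent over $\mathbb Q$.

There is a real class function $\psi$ for which the level sets of $\psi*F_{l-1}$ are the $\equiv_l$-classes. For $l=0$, take the unit of convolution. For $l\ge1$, independence shows that the sums of $F_{l-1}$ over the sets $C[x]$ determine, and are determined by, the class of $x$. A generic linear combination of these sums therefore works.

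Let $h_i$ be the distinct values of $\psi*F_{l-1}$. The functions $\zeta\mapsto|h_i-\zeta|$ on $\mathbb C$ are linearly independent, because they have different singular points. They are real analytic off these points, so a nontrivial rational combination vanishes only on a null set. Choose $\zeta$ outside all these null sets and put $F_l=|\psi*F_{l-1}-\zeta|$. This is one layer: $F_{l-1}$ has the same positive mean on both copies, so $\zeta$ can be subtracted by adding a constant to $\psi$.

Finally, $F_m$ has the same mean on both copies. By independence of its values, $\equiv_m$ is balanced. ∎

**Corollary 2.5.** *For every finite group, $D(G)\le|G|+2$.*

*Proof.* If $\equiv_{|G|}$ is balanced, it has at most $|G|$ classes. Then two consecutive relations among $\equiv_0,\dots,\equiv_{|G|}$ coincide, and all later ones equal them. So nonnegative signals that are separated at some depth are separated at depth $|G|+1$. For general signals with equal means, apply this after the first layer given by Lemma 2.2. ∎

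## 3 Chains of cosets

Let $A_k=Z_0\oplus\dots\oplus Z_k$ be an elementary abelian $2$-subgroup of $G$, written additively, such that each $A_s=Z_0\oplus\dots\oplus Z_s$ is normal in $G$. Write $a_s$ for the $Z_s$-component of $a$. Let $\Omega_0,\dots,\Omega_k$ be subgroups containing $A_k$ such that
$$
zg\sim g\qquad\text{for all } z\in Z_s,\ g\notin\Omega_s. \tag{1}
$$
The reader may keep in mind the simple instance in Section 5.1.

**Definition 3.1.** A *type of stage $s$* is a triple $(\xi,H,K)$. Here $\xi:A_k\to\mathbb F_2$ is a nonzero homomorphism depending only on $a_s$, and $H\subset K$ are subgroups with $A_s\subset K$. We require:

- **(T1)** For each $g\notin K$ there is $z\in Z_s$ with $\xi(z)=1$ and $zg'\sim g'$ for all $g'\in A_sg$.
- **(T2)** If $\eta\in H$, $a\in A_k$ and $a\eta\sim\eta$, then $\xi(a)=0$.

A *chain of length $\ell$* consists of points $g_0,\dots,g_\ell$ and types $(\xi_i,H_i,K_i)$ of stages $s_i$, with $g_ig_{i-1}^{-1}\in H_i$ for $1\le i\le\ell$. Its *links* are the cosets $W_i=K_ig_i$. With $\mu_i=\max(s_i,s_{i+1})$ for $1\le i<\ell$, we require:

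- **(C1)** $W_i\cap W_{i'}=\emptyset$ if $i\ne i'$ and either $s_i=s_{i'}$ or $|i-i'|=2$.
- **(C2)** $W_i\subset\Omega_{s_i}$, and $g_i\notin\Omega_s$ for $s>\mu_i$.
- **(C3)** $A_{\mu_i}\subset K_i\cap K_{i+1}$.

Informally, each link carries one bit. Condition (T2) lets a class function transmit the bit along the link, and (T1) hides it from points outside.

**Theorem 3.2 (Depth from chains).** *If $G$ has a chain of length $\ell\ge6$, there are signals $f,f':G\to\{0,\dots,2\ell\}$ that are separated at depth $\ell-1$ but not at depth $\lfloor\ell/2\rfloor-3$.*

We first define the signals. For $1\le i<\ell$ let $\Gamma_i=A_{\mu_i}g_i$, which lies in $W_i\cap W_{i+1}$. These sets are disjoint. Indeed, if $\Gamma_i$ meets $\Gamma_{i'}$ with $i<i'$, then $\mu_i=\mu_{i'}$ by (C2). By (C1) they share their link of that stage, so $i'=i+1$. But then $W_i$ meets $W_{i+2}$, contrary to (C1).

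Put $\theta_1=\xi_2$, $\theta_{\ell-1}=\xi_{\ell-1}$, and $\theta_i=\xi_i+\xi_{i+1}$ for $1<i<\ell-1$. Reading $\theta_i(a)$ as the integer $0$ or $1$, define
$$
f(ag_i)=2i+\theta_i(a)\qquad(a\in A_{\mu_i}),
$$
and let $f=0$ off the sets $\Gamma_i$. The signal $f'$ is obtained from $f$ by exchanging the values $2$ and $3$.

For $1\le h<\ell$, let $[i\le h]$ be $1$ if $i\le h$ and $0$ otherwise. Call $(x,a)\in G\times A_k$ an *$h$-pair* if

- $x\notin W_h\cap W_{h+1}$;
- $a_s=0$ whenever $x\notin\Omega_s$;
- $\xi_i(a)=[i\le h]$ whenever $x\in W_i$.

**Lemma 3.3.** *Let $2\le h\le\ell-2$ and let $(x,a)$ be an $h$-pair. Then $f'(ax)=f(x)$. Moreover, there is a map $b:G\to A_k$ such that:*

1. *each $(y,b(y))$ is an $h(y)$-pair, with $|h(y)-h|\le1$;*
2. *$(ax)(b(y)y)^{-1}\sim xy^{-1}$ for all $y$;*
3. *$y\mapsto b(y)y$ is a permutation of $G$.*

*Proof.* If $x$ or $ax$ lies in $\Gamma_i$, then (C2) gives $a\in A_{\mu_i}$, so both do. In that case $i\ne h$, and $\theta_i(a)$ equals $1$ for $i=1$ and $0$ otherwise. Hence $f'(ax)=f(x)$.

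Put $h(y)=h$ for $y\notin W_h\cap W_{h+1}$. On $W_h\cap W_{h+1}$, put $h(y)=h+1$ if $x\notin W_{h+1}$, and $h(y)=h-1$ otherwise. In the last case $x\notin W_h$. Thus
$$
x\in W_i\ \Longrightarrow\ \xi_i(a)=[i\le h(y)]\quad\text{for all }y. \tag{2}
$$
Also $y\notin W_{h(y)}\cap W_{h(y)+1}$, by (C1).

A point lies in at most one link of each stage, so we can define the components of $b(y)$ as follows.

- If $y\notin\Omega_s$, put $b_s(y)=0$.
- Suppose $y$ lies in a link $W_i$ of stage $s$ and $\xi_i(a)\ne[i\le h(y)]$. Then $xy^{-1}\notin K_i$ by (2). Put $b_s(y)=a_s+z$, with $z$ given by (T1) and chosen to depend only on $i$ and $A_sxy^{-1}$.
- Otherwise put $b_s(y)=a_s$.

Property 1 holds by construction.

For property 2, put $g=xy^{-1}$ and $z_s=a_s+b_s(y)$. In each case $z_sg'\sim g'$ for all $g'\in A_sg$. In the first case this follows from (1), since $a_s\ne0$ forces $x\in\Omega_s$ and hence $g\notin\Omega_s$. Therefore
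$$
g\sim z_0g\sim z_1z_0g\sim\dots\sim(a+b(y))g\sim a\,g\,b(y)^{-1}.
$$

For property 3, note that $b_s$ is constant on the cosets of $A_s$. Indeed, $\Omega_s$ and the links of stage $s$ are unions of such cosets. The value $[i\le h(y)]$ depends on $y$ only if $i\in\{h,h+1\}$, and then $W_h\cap W_{h+1}$ is such a union by (C3).

Now suppose $b(y)y=b(y')y'$ with $y\ne y'$. Then $y'=ey$, where $e=b(y)+b(y')\neq0$. Let $s$ be the largest index with $e_s\ne0$. Since $e\in A_s$, we get $b_s(y)=b_s(y')$, so $e_s=0$, a contradiction. ∎

*Proof of Theorem 3.2.* Let $\psi_1,\psi_2,\dots$ be class functions, and let $f_l,f'_l$ be the results of applying $l$ layers to $f,f'$. We claim that
$$
f'_l(ax)=f_l(x)\quad\text{for every $h$-pair $(x,a)$ with } 2+l\le h\le\ell-2-l. \tag{3}
$$
Lemma 3.3 gives the case $l=0$. It also gives the inductive step, because
$$
\psi_{l}*f'_{l-1}(ax)=\frac1{|G|}\sum_y\psi_l\big(ax(b(y)y)^{-1}\big)f'_{l-1}(b(y)y)=\psi_l*f_{l-1}(x).
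$$

Take $h=\lfloor\ell/2\rfloor$ and any $x\in W_{h+2}$. By (C1) and (C2) we can choose $a$, one component at a time, so that $(x,a)$ is an $h$-pair. For $l\le h-3$, Lemma 3.3 and (3) give $f'_l(b(y)y)=f_l(y)$ for all $y$. So $f_l$ and $f'_l$ have the same mean, and $f,f'$ are not separated at depth $h-3$.

By Proposition 2.4, it remains to show that $\equiv_{\ell-2}$ is not balanced. Suppose it is, and place the points $g_i$ in the first copy of $G$. Then $g_{\ell-1}\equiv_{\ell-2}x_{\ell-1}$ for some $x_{\ell-1}$ in the second copy. The definition of refinement successively gives $x_{\ell-2},\dots,x_1$ in that copy with
$$
x_i\equiv_{i-1}g_i,\qquad x_{i+1}x_i^{-1}\sim g_{i+1}g_i^{-1}.
$$
Since $f'(x_i)=f(g_i)$, we have $x_i=a^ig_i$ with $a^i\in A_{\mu_i}$, where $\theta_1(a^1)=1$ and $\theta_i(a^i)=0$ for $i>1$. By (T2), $\xi_{i+1}(a^{i+1})=\xi_{i+1}(a^i)$. Hence
$$
1=\xi_2(a^1)=\xi_2(a^2)=\xi_3(a^2)=\dots=\xi_{\ell-1}(a^{\ell-1})=0,
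$$
a contradiction. ∎

**Remark 3.4.** Identity (3) is preserved by any pointwise function of any number of channels. So the lower bound holds for every network with at most $\lfloor\ell/2\rfloor-3$ layers of class-function convolutions, arbitrary width and pointwise nonlinearities, and a final pooling invariant under permutations of $G$.

## 4 Construction of groups with long chains

### 4.1 The groups

Fix $k\ge3$ and put $n=2k+1$. Choose integers $e_2,\dots,e_k$ with
$$
e_s\ge4s+4,\qquad e_s\le\tfrac65e_{s-1}\ \ (s\ge3), \tag{4}
$$
for instance $e_s=4s+12$. Put $r_s=2^{2\cdot4^{s-1}e_s}$. For $s\ge3$ we have
$$
\log_2(r_{s-1}^5/r_s)=4^{s-2}(10e_{s-1}-8e_s)\ge\tfrac85e_{s-1}\ge6s,
$$
that is,
$$
4^{3s}r_s\le r_{s-1}^5. \tag{5}
$$

Let $A=\mathbb F_4^{\,n+1}=Z_0\oplus\dots\oplus Z_n$, with $A_s=Z_0\oplus\dots\oplus Z_s$, and consider the shift
$$
t(a_0,a_1,\dots,a_n)=(0,a_2,a_3,\dots,a_n,0).
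$$
For $2\le i\le n$, the operators $Q_i=1+t^i\mathbb F_4[t]$ form an abelian group of order $4^{n-i}$ that fixes $A_i$ pointwise. Put $Q=Q_2$. Let $\xi_{s,1},\xi_{s,2},\xi_{s,3}$ be the three nonzero $\mathbb F_2$-linear functionals of the coordinate $a_s$, and put $\xi_0=\xi_{0,1}$.

A *direction* is either $(1,1)$ or a pair $(s,j)$ with $2\le s\le k$ and $1\le j\le3$. For a direction $d=(s,j)$ put
$$
B_d=\{a\in A_{s+1}:\ \xi_d(a)=0,\ \xi_0(a)=0\},
$$
except that the condition $\xi_0(a)=0$ is dropped for $d=(k,1)$. This subgroup is $Q$-invariant, since $(q-1)A_{s+1}\subset Z_1\oplus\dots\oplus Z_{s-1}$ for $q\in Q$.

Let $\mathbb K_d$ be the field with $2^{je_s}$ elements, or with $2^{6+4e_2}$ elements if $d=(1,1)$. Since $|B_d|\le2^{2s+3}$, there is an $\mathbb F_2$-linear surjection $\tau_d:\mathbb K_d\to B_d$.

Let $V_d$ be the space of pairs $v_d=(x_d,y_d)$ of functions $Q/Q_{s+1}\to\mathbb K_d$, on which $Q$ acts by $(qx)(\rho)=x(q^{-1}\rho)$. Put $V_s=\bigoplus_jV_{s,j}$ and $V=\bigoplus_sV_s$. Then
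$$
|V_1|=4^6r_2,\qquad |V_{s,j}|=r_s^{\,j}\quad(s\ge2).
$$
Define a biadditive map $\omega:V\times V\to A$ by
$$
\omega(v,v')=\sum_{d=(s,j)}\ \sum_{\rho\in Q/Q_{s+1}}\rho\,\tau_d\big(x_d(\rho)y'_d(\rho)\big).
$$
It satisfies $\omega(qv,qv')=q\,\omega(v,v')$. Hence $G=A\times V\times Q$ is a $2$-group under
$$
(a,v,q)(a',v',q')=\big(a+qa'+\omega(v,qv'),\ v+qv',\ qq'\big).
$$
We identify $A$ with $A\times\{0\}\times\{1\}$. Each $A_s$ is normal in $G$.

### 4.2 The types

Put $\Omega_s=G$ for $s\le2$, and $\Omega_s=\{v_{s-1,1}=0\}$ for $3\le s\le k$. For a direction $d=(s,j)$, let $T_d=V_1\oplus\dots\oplus V_{s-2}\oplus V_d$ and
$$
H_d=(A_{s+1}\cap\ker\xi_d)\times T_d\times\{1\},\qquad K_d=A_{2s}\times T_d\times Q_{n-s+1}.
$$
Both $\omega(T_d,V)$ and $\omega(V,T_d)$ lie in the $Q$-invariant subgroup $A_{s+1}\cap\ker\xi_d$. Also, $Q_{n-s+1}$ acts trivially on $V$ and on $A/A_{s-1}$. It follows that $H_d\subset K_d$ are subgroups, and that their right cosets are the products of cosets of the three factors.

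Note that $T_d$ omits $V_{s-1}$. We will use this coordinate to keep the links of stage $s$ apart.

For $(x,y)\in V_{k,1}$ put $\sigma(x,y)=\sum_\rho(x(\rho),y(\rho))\in\mathbb K_{k,1}^2$. This map is $Q$-invariant, so applying it to $v_{k,1}$ defines a homomorphism on $G$, also denoted by $\sigma$. Put
$$
H_0=\{\xi_0(a)=0,\ v_{k,1}=0\},\qquad K_0=\ker\sigma .
$$
Left multiplication by elements of $H_0$ preserves $\xi_0(a)$ and $q^{-1}v_{k,1}$. So $H_0$ is a subgroup of $K_0$ and, by counting, its right cosets are the joint level sets of these two quantities.

**Lemma 4.1.** *Condition (1) holds. For each direction $d=(s,j)$, the triple $(\xi_d,H_d,K_d)$ is a type of stage $s$, and $(\xi_0,H_0,K_0)$ is a type of stage $0$.*

*Proof.* For any of these triples $(\xi,H,K)$, extend $\xi$ to $G$ by $\xi(a,v,q)=\xi(a)$. By the group law, this function is invariant under left and right multiplication by $H$. If $a\eta g=g\eta$ with $\eta\in H$, then $\xi(a)+\xi(g)=\xi(g)$. This proves (T2).

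Let $g=(a,v,q)$. Conjugating $g$ by $a'\in A$, by $(0,w,1)$ with $qw=w$, or by $(0,0,q')$ with $q'v=v$, multiplies it on the left by
$$
(q-1)a',\qquad \omega(v,w)+\omega(w,v),\qquad (q'-1)a, \tag{6}
$$
respectively. If $v_{d'}\ne0$, the middle expression takes every value in $B_{d'}$ as $w$ runs over $V_{d'}$. To see this, take $w$ supported at one point $\rho$ where $v_{d'}$ does not vanish.

Suppose now that $g\notin K_d$, with $d=(s,j)$. There are three cases.

*Case 1: $q\notin Q_{n-s+1}$.* Then $q-1$ is $t^i$ times a unit of $\mathbb F_4[t]$, with $i\le n-s$. So $(q-1)A\supset Z_s$, and $zg\sim g$ for all $z\in Z_s$.

*Case 2: $q\in Q_{n-s+1}$ and $v\notin T_d$.* Then $q$ fixes $V$, and $v_{d'}\neq0$ for some $d'=(s',j')\ne d$ with $s'\ge s-1$. So $zg\sim g$ for all $z\in B_{d'}$. If $s'\ne s$, then $B_{d'}\supset Z_s$. If $s'=s$, the nonzero element $z$ of $Z_s\cap\ker\xi_{d'}$ satisfies $\xi_d(z)=1$.

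*Case 3: $v\in T_d$ and $a\notin A_{2s}$.* Then $Q_{s+1}$ fixes $v$, and $t^{s+1}\mathbb F_4[t]\,a\supset Z_s$. So $zg\sim g$ for all $z\in Z_s$.

Neither the case nor the choice of $z$ changes within $A_sg$, which proves (T1). If $g\notin\Omega_s$, then Case 1 applies, or Case 2 applies with $s'=s-1$. This proves (1).

Finally, suppose $\sigma(g)=(\bar x,\bar y)\ne0$. We show that $zg\sim g$ for all $z\in Z_0$, which gives (T1) at stage $0$. If $q\in Q_{k+1}$, then $q$ fixes $V$, and we use $B_{k,1}\supset Z_0$.

Otherwise, let $w\in V_{k,1}$ be a pair of constant functions $(x',y')$, so that $qw=w$. The $Z_0$-component of $\omega(v,w)+\omega(w,v)$ is that of $\tau_{k,1}(\bar xy'+x'\bar y)$, so it can be prescribed. The other components lie in $Z_1\oplus\dots\oplus Z_{k+1}\subset(q-1)A$, and a further conjugation by an element of $A$ removes them. ∎

### 4.3 The chain

We need a Gray code that does not use any line too often.

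**Lemma 4.2.** *Let $X=X_1\times X_2\times X_3$ with $|X_j|=r^j$ for an integer $r\ge4$, and let $Y\subset X_1$ with $|Y|\ge r/2$. Let $b,b'\in X$ satisfy $b_1,b'_1\notin Y$ and $b_3\ne b'_3$. There is a tour from $b$ to $b'$ whose intermediate points list $Y\times X_2\times X_3$ without repetition, such that each move changes one coordinate and each axis-parallel line contains at most $2r$ moves.*

*Proof.* List $X_3$ as $z_1=b_3,\dots,z_{r^3}=b'_3$. Choose $y_0=b_2,\dots,y_{r^3}=b'_2$ in $X_2$, with consecutive terms distinct and each value used at most $2r$ times. For this, run cyclically through $X_2$ and correct the last two terms.

List $X_2\times X_3$ as follows: for $l=1,\dots,r^3$, fix $z_l$ and run through $X_2$ from $y_{l-1}$ to $y_l$. Identify $Y$ with $\mathbb Z/|Y|\mathbb Z$. Over the $i$-th pair of the list, run through $Y$ from $i-1$ to $i$. Add $b$ and $b'$ at the ends.

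A line contains at most $r$ moves in the first direction, at most $\lceil r^2/|Y|\rceil\le2r$ in the second, and at most $2r$ in the third. ∎

**Proposition 4.3.** *The group $G$ has a chain of length at least $2^{-20-8e_2}|G|$.*

*Proof.* Let $\mathcal U=\{(a,q)\in A\times Q:a_0=a_1=a_2=0\}$. Then $|\mathcal U|=4^{4k-2}$ and $|G|=64\,|\mathcal U||V|$. A *context of stage $s$* is a tuple $\kappa=(u,v_{s+1},\dots,v_k)$ with $u\in\mathcal U$. A step $g_{i-1}\to g_i$ of type $d=(s,j)$ may change $v_d$ and $v_1,\dots,v_{s-2}$ arbitrarily while keeping the other coordinates fixed.

*The walks.* We define recursively a walk $\mathcal W_s(\kappa,b,b')$ along which the context is $\kappa$ and $v_s$ goes from $b$ to $b'$. For $s=1$ it is a single step of type $(1,1)$.

For $s\ge2$, take a tour $b=w_0,w_1,\dots,b'$ in $V_s$ from Lemma 4.2. If $s<k$, use $Y=V_{s,1}\setminus\{0\}$. If $s=k$, use the set $Y\subset V_{k,1}$ on which $\sigma$ differs from both $\sigma(b_1)$ and $\sigma(b_1')$. The endpoints chosen below will satisfy the hypotheses of that lemma.

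Give the $i$-th move of the tour a *label* $\lambda_i\in V_{s-1}$ that encodes:

- the parity of $i$;
- the direction of the move;
- its rank among the moves of this tour on the same line;
- the position of $u$ within its class in $\mathcal U$ modulo $A_{2s}\times Q_{n-s+1}$.

The encoding is injective and is the same for all tours of stage $s$. There are at most $2\cdot3\cdot2r_s\cdot4^{3s-3}\le4^{3s}r_s$ values to encode. For $s=2$ there is room for them in $V_1$. For $s\ge3$, by (5), we can take labels with first component zero, and with third component in one half of $V_{s-1,3}$ or the other according to the parity of $i$.

Turn the $i$-th move into a step of its direction, taking $(v_{s-1},v_s)$ from $(\lambda_i,w_{i-1})$ to $(\lambda_i,w_i)$. Between steps $i$ and $i+1$ insert
$$
\mathcal W_{s-1}\big((\kappa,v_s=w_i),\lambda_i,\lambda_{i+1}\big).
$$
The steps of stage $s$ adjust $v_1,\dots,v_{s-2}$ to the values these walks require. At the two ends of $\mathcal W_s$, set those coordinates to zero.

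Finally, list $\mathcal U$ as $u^i=(a^i,q^i)$. Since $|\mathcal U|<4^{e_k}$, we can choose $z^0,\dots,z^{|\mathcal U|}\in V_{k,1}$ with distinct images under $\sigma$. For each $i$, take a walk $\mathcal W_k(u^i,b,b')$ with $b_1=q^iz^{i-1}$, $b'_1=q^iz^i$ and $b_3\ne b_3'$. Its end and the start of the next walk both have $\xi_0(a)=0$ and $q^{-1}v_{k,1}=z^i$. Join them by a step of stage $0$.

*Condition (C3).* Consecutive steps have stages $\{s-1,s\}$ with $s\ge2$, or $\{0,k\}$. The condition follows from $A_s\subset A_{2s-2}$ and $A\subset K_0$.

*Condition (C2).* On a link of stage $s\ge3$, the coordinate $v_{s-1}$ equals the label, so the link lies in $\Omega_s$. If $\mu_i<k$, then $g_i$ is an end of an inserted walk of stage $\mu_i-1$. Its coordinates $v_{\mu_i},\dots,v_{k-1}$ are intermediate points of tours, so their first components are nonzero. Thus $g_i\notin\Omega_s$ for $s>\mu_i$.

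*Condition (C1).* Links of stage $0$ have different values of $\sigma$. Each context is used at most once, and the links of stage $1$ with different contexts are disjoint, because $K_{1,1}=A_2\times V_1\times\{1\}$.

Suppose two links of stage $s\ge2$ meet. They then have the same $v_{s+1},\dots,v_k$, the same class of $u$, and the same label. Hence they have the same context, direction and rank. Their lines in $V_s$ are parallel and meet, so they coincide, and the two links come from the same move.

If $W_i$ and $W_{i+2}$ have different stages, then up to reversal the three stages are $(s-1,s,s+1)$ or $(k-1,k,0)$. The middle step is the first or last move of a tour, so it changes $v_s$ in the first case and $\sigma$ in the second. That quantity is constant on each of the two outer links, which are therefore disjoint.

*The length.* The number of steps of stage $1$ is at least
$$
|\mathcal U|\cdot\frac{|V_k|}{2}\prod_{s=2}^{k-1}\Big(1-\frac1{r_s}\Big)|V_s|\ \ge\ \frac{|G|}{256\,|V_1|}=2^{-20-8e_2}|G|. \qquad ∎
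$$

### 4.4 Proof of Theorem 1.1

The upper bound is Corollary 2.5. Theorem 3.2 and Proposition 4.3 give
$$
D(G)\ge2^{-22-8e_2}|G|
$$
for the groups just constructed. It remains to show that, with $e_2$ bounded, the numbers
$$
\log_2|G|=8k+14+8e_2+3\sum_{s=2}^k4^se_s
$$
form an unbounded set with bounded gaps.

Take $e_s=120+\min(M,20s)+\delta_s$, with integers $4k\le M\le20k$ and $0\le\delta_s\le3$. Then (4) holds and $e_2\le163$.

For fixed $k$ and $M$, varying the digits $\delta_s$ makes $\sum4^se_s$ run through the multiples of $16$ in an interval of length $4^{k+1}-16$. Increasing $M$ by one shifts this interval by at most a third of its length. So, for fixed $k$, the sum takes every multiple of $16$ between its extreme values.

These extremes are asymptotic to $4k\cdot4^{k+1}/3$ and $20k\cdot4^{k+1}/3$. Since $20>4\cdot4$, the ranges of $\log_2|G|$ for $k$ and $k+1$ overlap when $k$ is large. This proves the theorem for large $N$. The remaining $N\geq2$ are covered by decreasing $c$, since $D(\mathbb Z/2\mathbb Z)=1$. ∎

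**Remark 4.4.** For an admissible kernel, the layers beyond depth $m$ carry energy at most $(1-\beta)^{m+1}\|f\|^2$ [1, Lemma 3.3 and Proposition 4.4]. Our signals have equal norms, and their means agree up to a depth $m$ proportional to $|G|$. So even at infinite depth the barycentres of their two sets of features are within $2(1-\beta)^{(m+1)/2}\|f\|$ of each other. For fixed $\beta$, any separating hyperplane therefore has a margin exponentially small in $|G|$, although the transform is injective.

## 5 Examples

### 5.1 A product of two Heisenberg groups

Let $E$ be a Heisenberg group over $\mathbb F_2$ of order $2\nu$, where $\nu\ge4$ is a power of $4$. Its centre is $Z=\{1,z\}$, and $zx\sim x$ for all $x\notin Z$.

In $G=E\times E$ take $Z_0=Z\times1$, $Z_1=1\times Z$ and $\Omega_0=\Omega_1=G$. With $\xi_0,\xi_1$ the two coordinates of $Z_0\oplus Z_1$, the triples
$$
(\xi_0,\ 1\times E,\ Z\times E),\qquad(\xi_1,\ E\times1,\ E\times Z)
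$$
are types of stages $0$ and $1$. Condition (T1) is the property of $z$ above, and (T2) holds because $1\times E$ and $E\times1$ are normal.

Let $x_1,\dots,x_\nu$ represent $E/Z$. The staircase
$$
(x_1,x_\nu),\ (x_1,x_1),\ (x_2,x_1),\ (x_2,x_2),\ \dots,\ (x_\nu,x_\nu),\ (x_1,x_\nu)
$$
uses each row and each column of $(E/Z)^2$ once, so it is a chain of length $2\nu$. Theorem 3.2 gives
$$
D(G)\ge\tfrac12\sqrt{|G|}-2 .
$$
Thus a group of order $1024$ already needs at least $14$ layers.

### 5.2 Orbits on $S_6$ that are never separated

Definition 2.1 has to exclude pairs that no depth separates. For a graph $\Delta$ on $\{1,\dots,6\}$ and $x\in S_6$, let $f_\Delta(x)=1$ if $\{x(1),x(2)\}$ is an edge, and $f_\Delta(x)=0$ otherwise.

The functions on unordered pairs whose sum at each vertex is zero form an irreducible representation of $S_6$, on which class functions act as scalars. If $\Delta$ is $2$-regular, its edge indicator minus $2/5$ lies in this representation. Hence $\psi*f_\Delta=\alpha f_\Delta+\alpha'$, with constants depending only on the class function $\psi$. Since $f_\Delta$ takes two values, this form survives the modulus.

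It follows that every $U[p]f_\Delta$ has the same mean for a hexagon as for two disjoint triangles, so these two signals are never separated. Yet they are not related by left and right translations, because their left stabilizers have orders $12$ and $72$.
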